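# Projection-free Online Learning with Privacy Expiration: The Optimal Trade-off between Window Size and Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Window differential privacy protects each record of a stream for $W$ rounds. For Lipschitz, strongly convex losses on a polytope in $\mathbb R^d$, Lou and Cheung gave a projection-free window $\epsilon$-private learner with regret $O(d\log^{1.5}W\,\ln T/\epsilon)$. We determine the minimax regret under window privacy up to an absolute constant, for every window, horizon and dimension. Under pure privacy, with $K=d/\epsilon$ and a long horizon, the price of privacy is added to the nonprivate $\ln T$. It has order $W\ln(1+K/W)$ for $W\le K$, order $K\ln(1+W/K)$ for $K\le W\le dK$, and order $K\ln 2d$ beyond that. One formula covers these regimes and approximate privacy with $\delta\le(\epsilon/d)^2$. A learner making one linear oracle call per round attains it up to an additive term that does not depend on $T$. No smoothness is assumed.**

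***Index Terms*—Online Convex Optimization, Differential Privacy, Privacy Expiration, Conditional Gradient, Minimax Regret**

## I. Introduction

A system that learns from a stream publishes a new model after each record, and an observer may study all of these models together. Constrained online convex optimization (COCO) describes such a system and measures its quality by regret. For strongly convex losses the optimal nonprivate regret has order $\ln T$.

Differential privacy (DP) limits what the published sequence reveals about one record. When old records are less sensitive, the protection may be allowed to expire. Bolot et al. [2] introduced this relaxation for sums, and Andersson et al. [3] studied gradual expiration for counting. Lou and Cheung [1] brought it to COCO. Their bounds multiply $\ln T$ by a privacy factor and by $\log^{1.5}W$, and come without a matching lower bound.

Private online learning without expiration goes back to [4], [5], where [5] obtained regret $O(d\ln^{2.5}T/\epsilon)$ for strongly convex losses. Later work made the price of privacy additive for general Lipschitz losses, using algorithms that rarely switch [6], [7]. Most recently, Asi et al. [8] obtained $\tilde O(d^2\sqrt T+d^5/\epsilon)$ under pure privacy, in time $T^{O(d)}$. These results do not determine the strongly convex rate or the value of expiration.

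On many polytopes, linear optimization is much cheaper than projection. Garber and Hazan [9] obtained nonprivate regret $O(\rho^2\ln T+\rho^4)$ with one linear optimization per round, where $\rho$ is a geometric parameter. The main theorems of [1] privatize this method. Private projection-free learning with bandit feedback is treated in [10].

**Contributions.** Let $0<\epsilon\le1$ and $0\le\delta\le1/e$, with $\ln(1/0)=\infty$. Define

$$K=\frac{\sqrt{d\min\{d,\ln(1/\delta)\}}}{\epsilon},\qquad m=\min\{W,K\},\qquad M=\max\Big\{K,\ \min\Big\{W,\frac{d^2}{\epsilon},\frac{\ln(1/\delta)}{\epsilon}\Big\}\Big\},$$

$$\Psi=m\ln\Big(1+\frac{\min\{T,M\}}{m}\Big).\tag{1}$$

In units of $L^2/\mu$, we prove the following.

1. For $\delta\le(\epsilon/d)^2$, the minimax expected regret under window privacy is $\Theta(\ln(eT)+\Psi)$ (Theorems 4 and 5).
2. One linear oracle call per round gives expected regret $O(\ln(eT)+\Psi+(m+\rho^2)\ln(2d\rho))$. The last term can be deleted when $m$ exceeds a fixed power of $2d\rho$. The coefficient of $\ln T$ is an absolute constant, which improves even on the nonprivate bound of [9].
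3. A simple method using one gradient per round has regret $O((m+\rho^2)\ln(eT))$, with a high-probability version (Theorem 2). This already improves Theorems 6 and 7 of [1] in their own model.

All proofs are in the Appendix.

## II. Background

### A. Problem Setup

The losses $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays $x_t$ in a convex body $\mathcal P\subset\mathbb R^d$ and then receives $f_t$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal P$, and $D$ is its diameter.

**Definition 1 (Admissible loss).** A loss $f$ is admissible if it has subgradients with $\|\nabla f(x)\|\le L$ and $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y\in\mathcal P$.

**Definition 2 (Regret).** $\mathrm{Regret}(T)=\sum_{t\le T}f_t(x_t)-\min_{u\in\mathcal P}\sum_{t\le T}f_t(u)$.

Admissibility implies $D\le2L/\mu$. In the algorithms we rescale so that $\mu=1$, $L\le1$ and $D\le1$. Undoing the scaling multiplies regret by $4L^2/\mu$. The letters $C,C_1,\dots$ and all implied constants are absolute.

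### B. Differential Privacy and Privacy Expiration

**Definition 3 (Window DP).** A learner is window $(\epsilon,\delta)$-DP if the following holds whenever two loss sequences differ only at index $s$. The two laws $P,P'$ of $(x_t)_{t\le s+W}$ satisfy $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+\delta$ for every event $\mathcal O$.

This is Definition 6 of [1], required at every horizon. Ordinary DP is the case $W\ge T$.

### C. Local Linear Oracle

We use the oracle model of [1], [9], and put $\Gamma=2d\rho$.

**Assumption 1.** For $x\in\mathcal P$, the call $\mathcal{LLOO}(x,r,g)$ returns $v\in\mathcal P$ such that $\|v-x\|\le\rho r$, and $\langle g,v\rangle\le\langle g,y\rangle$ for every $y\in\mathcal P$ within distance $r$ of $x$. Here $\rho\ge1$. A ball of radius $D/\Gamma$ inside $\mathcal P$ is known.

For a polytope, taken in its affine hull, [9] implements this call with one linear optimization. The ball is then no extra restriction. Their parameter satisfies $\rho\ge D/\xi$, where $\xi$ is the least positive slack of a vertex in a normalized constraint. The barycentre of $d+1$ affinely independent vertices, found with $O(d)$ linear optimizations, has all slacks at least $\xi/(d+1)$.

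The *one-call model* allows one oracle call per round. In the *unrestricted model*, exact optimization and sampling over $\mathcal P$ are free and we set $\rho=1$. Hypotheses marked "oracle condition" are needed only in the one-call model.

## III. Proposed Method

The learner starts with a batched conditional gradient method. It then works in epochs of doubling length, using two routines whose cost per epoch falls to a constant. Table I compares the resulting bounds.

**TABLE I. Regret for strongly convex losses, in units of $L^2/\mu$.** The bounds of [1] take $\rho^2=O(d)$. Confidence parameters are omitted.

| Result | Privacy | Operation per round | Regret |
|---|---|---|---|
| [9] | none | one linear oracle | $O(\rho^2\ln T+\rho^4)$ |
| [5] | $\epsilon$-DP | one projection | $O(d\ln^{2.5}T/\epsilon)$ |
| [1], Thm. 6 | window $\epsilon$-DP | one linear oracle | $O(d\log^{1.5}W\ln T/\epsilon)$ |
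| [1], Thm. 7 | window $(\epsilon,\delta)$-DP | one linear oracle | $O((d+\sqrt d\log^{1.5}W\ln(1/\delta)/\epsilon)\ln T)$ |
| Theorem 2 | window, either type | one linear oracle | $O((m+\rho^2)\ln T)$ |
| Theorem 4 | window, either type | one linear oracle | $O(\ln T+\Psi+(m+\rho^2)\ln\Gamma)$ |
| Theorems 4, 5 | window, either type | unrestricted | $\Theta(\ln T+\Psi)$ |

### A. A Mini-example for Batching and Expiration

Take $W=4$ and batches of four rounds. If $f_1,\dots,f_4$ first influence $x_9$, they have expired by then and need no noise. Rounds 5 to 8 are available for oracle calls. For a long window we can instead use batches of about $K$ rounds, whose average gradient is made private by noise of constant norm. The better of these two choices costs order $m$ each time the horizon doubles.

To do better, the learner must react in fewer than $m$ rounds. The obstacle is nonsmoothness: a term such as $\|Ax\|$ charges for noise at first order. Our epoch routines therefore shape their randomness using past losses. Expired losses can be used for this purpose at no privacy cost, which is why the window can matter even when $W>K$.

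### B. Window Differentially Private Batched Leader

Write $e_y(x)=\frac12\|x-y\|^2-\frac12\|\Pi y-y\|^2$. For $x\in\mathcal P$ we have $\|x-\Pi y\|^2\le2e_y(x)$. The next lemma is the contraction argument of [9].

**Lemma 1.** Given $x\in\mathcal P$, $y$ and $R$ with $e_y(x)\le R^2/2$, a procedure $\mathrm{Halve}(x,y,R)$ returns $x'\in\mathcal P$ with $e_y(x')\le R^2/8$, using $\lceil6\rho^2\rceil$ oracle calls.

For a confidence parameter $p\ge1$, let $K_p=\min\{dp,\sqrt{dp\ln(1/\delta)}\}/\epsilon$, so that $K_1=K$. *Calibrated noise* is the Gamma noise of Proposition A1 if the first term attains this minimum, and its Gaussian noise otherwise. We take $p=1$ unless stated. Algorithm 1 is a batched form of Follow The Approximate Leader [11].

**Algorithm 1: Batched leader**

*Input:* an integer $b\ge C(\min\{W,K_p\}+\rho^2)$. Let $x_1=x_2=\bar v_0$ be a vertex, and $R_0=0$. For each batch $i$ of $b$ rounds:

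1. Play $x_i$, and let $h_i$ be the average loss of the batch.
2. Set $g_i=\nabla h_i(x_i)+\zeta_i$. Here $\zeta_i=0$ if $b\ge W$, and otherwise $\zeta_i$ is calibrated to sensitivity $2/b$.
3. Set $v_i=x_i-2g_i$, $\bar v_i=\frac1i\sum_{j\le i}v_j$ and $R_i=\frac12(R_{i-1}+\|\bar v_i-\bar v_{i-1}\|)$.
4. During batch $i+1$, compute $x_{i+2}=\mathrm{Halve}(x_{i+1},\bar v_i,2R_i)$.

*Privacy Guarantee:*

**Theorem 1.** Algorithm 1 is window $(\epsilon,\delta)$-DP.

*Regret Analysis:*

**Theorem 2.** Algorithm 1 needs at most one oracle call every third round. In expectation, and with probability at least $1-2e^{-p}$,
$$\mathrm{Regret}(T)=O\Big(\frac{L^2}{\mu}\,b\ln(e+T/b)\Big).$$

### C. Private Learning on a Sampled Pool

Consider an epoch of $n$ rounds with a given *anchor* $a\in\mathcal P$. A routine has *overhead* $\tau$ if, for every $u\in\mathcal P$,
$$\mathbb E\sum_{t\in\text{epoch}}\big(f_t(x_t)-f_t(u)\big)\le\frac n{100}\|u-a\|^2+\tau.\tag{2}$$

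Both epoch routines use batches of length $b$, where $n$ and $b$ are powers of two. As in learning with delays [12], two independent copies handle the odd and the even batches. Each copy sees $N=n/(2b)$ average losses $h_1,\dots,h_N$, one per *step*. Put $\lambda=N/100$ and $V_1(x)=\frac\lambda2\|x-a\|^2$.

The first routine samples a pool from a regularized Gibbs distribution [6], [15] and learns weights on the pool. The idea of following a small sampled pool privately, and paying for new samples with accumulated advantage, is due to [8]. Here convexity provides a gain in every completed phase, through a lower-tail argument in the spirit of [18], and no logarithmic factor is lost. Mixing with a uniform output to obtain pure privacy is standard [17].

A *counter* is a binary tree mechanism [19] for prefix sums of at most $N$ vectors, with independent Laplace noise in each coordinate of each node. Following [16], every release, including that of the empty prefix, is padded with fresh noise so that its error is a sum of exactly $\log_2(2N)$ Laplace vectors. The *spread* of a vector in $\mathbb R^J$ is its $(J/2)$-th smallest entry minus its $(J/100)$-th smallest entry.

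**Algorithm 2: Sampled pool (one copy)**

Set $J=100\lceil N^{1/20}\rceil$ and $V=V_1$. Set $\epsilon'=\epsilon$ if $b<W$, and $\epsilon'=1$ otherwise. Fix a grid of at most $N^{4d}$ cells of diameter at most $N^{-3}$ covering $\mathcal P$. Until the epoch ends, run at most $J^3$ phases:

1. Independently for $j\le J$, sample from the density proportional to $e^{-JV}$ on $\mathcal P$ and keep only the cell of the sample. With probability $N^{-3}$, replace it by a uniform cell. Let $z_j\in\mathcal P$ be within $N^{-3}$ of the projection of the cell's centre. Allot a fixed number of steps to this computation, play $a$ in them, and discard their losses.
2. Let $r=\max_{j,l}\|z_j-z_l\|$. Start two independent counters $\hat\Lambda,\tilde\Lambda$ with Laplace scale $6Jr\log_2(2N)/(\epsilon'b)$.
3. In each following *active* step $i$, play $\sum_jw_{ij}z_j$, where $w_i$ minimizes $\langle\hat\Lambda,w\rangle+\|w\|^2/2000$ over the probability simplex. Then feed both counters the vector $\ell_i$ with entries $h_i(z_j)-\frac1J\sum_lh_i(z_l)$.
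4. The phase is *complete* once the spread of $\tilde\Lambda$ is at least $1/J$. Add its active losses to $V$.

After $J^3$ complete phases, run Algorithm 1 on the copy's remaining rounds, with batch length $\lceil C(b+m+\rho^2)\rceil$.

**Lemma 2.** Let $\kappa=1/(\epsilon b)$ if $b<W$, and $\kappa=0$ otherwise. For a sufficiently large constant $C_1$, suppose that $n/b\ge(2d(1+\kappa))^{C_1}$ (oracle condition: $n\ge\Gamma^{C_1}$). Then Algorithm 2 is window $(\epsilon,\delta)$-DP and has overhead $O(b)$.

### D. Private Tracking with Expired Losses

Lemma 2 needs epochs longer than $m$ by a power of $d$. Waiting for them would cost $m\ln d$, which can exceed $\Psi$. The second routine covers this range. It takes a large noisy gradient step and then applies the backward step of the proximal sampler [13], [14]. The privacy noise serves as the sampler's forward step. Write $\lfloor z\rfloor_2$ for the largest power of two not exceeding $z$.

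**Algorithm 3: Gibbs tracking (one copy)**

Let $\theta=\max\{M/n,1/d\}$. In both options, $\eta=2/(\lambda\sqrt\alpha)$ and $\beta=\alpha/(\lambda s)$.

- *OPTION I*, if $M\ge\max\{W,d/\epsilon\}$: set $b=\lfloor M\theta^{1/5}\rfloor_2$, $k=\lceil M/b\rceil$, $\alpha=1/k$ and $s=32\eta^2k^4/d$. Let $\zeta_i$ be Gamma noise for sensitivity $2\eta/b$.
- *OPTION II*, otherwise: set $b=\lfloor M\theta^{1/3}\rfloor_2$, $k=0$, $\alpha=\theta^{4/9}$, $s=C(M/b)^2(\eta^2+N\alpha^2/\lambda^2)/d$ and $\zeta_i=0$.

Let $V_i=V_1+\sum_{1\le j<i}h_j$ for every integer $i$. Draw $x_1$ with density proportional to $e^{-\beta V_1}$ on $\mathcal P$. In step $i$:

1. Play $x_i$, and set $y_i=x_i-\eta\nabla h_i(x_i)+\mathcal N(0,sI)+\zeta_i$.
2. During the other copy's next batch, draw $x_{i+1}\in\mathcal P$ with density proportional to $\exp(-\beta V_{i+1-k}(x)-\|x-y_i\|^2/(2s))$.

In Option I, the lag $k$ ensures that the backward step uses only expired losses.

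**Lemma 3.** Suppose that $M<d^2/\epsilon$ and $2M\le n\le M(2d)^{3C_1}$ (oracle condition: $M\ge\Gamma^{C_2}$, for a sufficiently large constant $C_2\ge C_1$). Then Algorithm 3 is window $(\epsilon,\delta)$-DP and has overhead $O(M\theta^{1/10}\ln(en/M))$.

### E. Window Differentially Private COCO with Linear Oracle

Call the parameters *oracle-rich* if $m\ge\Gamma^{C_2}$ or the model is unrestricted. Algorithm 4 runs its components with $(\epsilon/2,\delta/2)$. This changes $K,m,M,\Psi$ only by constant factors, so we keep the notation. Put $n_*=K(8dK/m)^{C_1}$.

**Algorithm 4: Main algorithm**

1. If the parameters are oracle-rich and $M/m<d^{1/20}$, use *schedule A*, with $n_0=2M(M/m)^{20}$. Otherwise use *schedule B*, with $n_0=\max\{m(8d)^{C_1},\Gamma^{C_1}\}$, omitting the second term in the unrestricted model. Round $n_0$ up to a power of two.
2. Epoch 0 has length $n_0$, and epoch $j\ge1$ has length $n_j=2^{j-1}n_0$. In each of epochs 0 and 1, run Algorithm 1 with its smallest allowed batch length.
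3. For $j\ge2$, compute the anchor $a_j$ during epoch $j-1$. Deterministically find a point within $1/n_{j-2}$ of the minimizer of the total loss of epoch $j-2$. If $n_{j-1}<W$, add noise calibrated to sensitivity $4/n_{j-2}$. Clip to a fixed unit ball containing $\mathcal P$, and let $a_j\in\mathcal P$ be within $1/n_j$ of the projection of the result.
4. In epoch $j\ge2$, use anchor $a_j$ and the routine below, rounding $b$ up to a power of two.
   - If $n_j\ge n_*$: Algorithm 2 with $b=\max\{1,m(n_*/n_j)^{1/C_1}\}$.
   - If $n_j<n_*$, under schedule A: Algorithm 3.
   - If $n_j<n_*$, under schedule B: Algorithm 2 with $b=W$.

The two copies and the anchor computation each receive the oracle every third round. The algorithm does not need to know $T$.

*Privacy Guarantee:*

**Theorem 3.** Algorithm 4 is window $(\epsilon,\delta)$-DP.

*Regret Analysis:*

**Theorem 4 (upper bound).** With at most one oracle call per round, Algorithm 4 satisfies, for every $T$ and every admissible sequence,
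$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\frac{L^2}\mu\big(\ln(eT)+\Psi+(m+\rho^2)\ln\Gamma\big)\Big).$$
For oracle-rich parameters, the bound is $O\big(\frac{L^2}\mu(\ln(eT)+\Psi)\big)$.

**Theorem 5 (lower bound).** Let $\delta\le(\epsilon/d)^2$ and $\mathcal P=\frac{L}{6\mu\sqrt d}[-1,1]^d$. For every $T$, $W$ and every window $(\epsilon,\delta)$-DP learner, however it is computed, some admissible sequence gives
$$\mathbb E\,\mathrm{Regret}(T)=\Omega\Big(\frac{L^2}\mu\big(\ln(eT)+\Psi\big)\Big).$$

*Discussion:* For $T\ge M$, formula (1) has the following orders.

| Window | $\delta=0$ | $e^{-d}\le\delta\le(\epsilon/d)^2$ |
|---|---|---|
| $W\le K$ | $W\ln(1+K/W)$ | $W\ln(1+K/W)$ |
| $K\le W\le dK$ | $K\ln(1+W/K)$ | $K$ |
| $W\ge dK$ | $K\ln2d$ | $K$ |

Expiration is thus unnecessary for $O(\ln T)$ growth. It affects only the additive price. In the second column of results, a window longer than $K$ is as costly as permanent privacy. Under pure privacy, the price continues to grow until $W$ is polynomially larger than $K$ in $d$.

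Unlike Theorem 2, Theorem 4 is stated only in expectation. Its algorithm stores past losses and evaluates them at new points. It runs in time polynomial in $d$, $\rho$ and $T$, and its constants are large.

## IV. Conclusion

We determined the minimax regret of strongly convex online learning under window privacy. One linear oracle call per round attains it up to an additive term independent of the horizon. We have not shown that this term, $(m+\rho^2)\ln\Gamma$, is necessary when $m$ is small. Its optimal size remains open, as does the range $\delta>(\epsilon/d)^2$.

## Appendix

### A. Standard tools

**Proposition A1** ([24], [25]). Consider a statistic of Euclidean sensitivity $\Delta$.

(a) Adding *Gamma noise*, with density proportional to $e^{-\|z\|/c}$ and $c=\Delta/\epsilon$, is $\epsilon$-DP. This noise has the law of $c\sqrt\chi\,\xi$, with independent $\chi\sim\chi^2_{d+1}$ and $\xi\sim\mathcal N(0,I)$.

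(b) Adding $\mathcal N(0,sI)$ is $\gamma$-Gaussian DP ($\gamma$-GDP) with $\gamma=\Delta/\sqrt s$. Squared GDP parameters add under adaptive composition. If $z=\epsilon/\gamma-\gamma/2\ge0$, then $\gamma$-GDP implies $(\epsilon,\gamma e^{-z^2/2})$-DP. In particular, $s=C\Delta^2\ln(1/\delta)/\epsilon^2$ gives $(\epsilon,\delta/2)$-DP.

(c) Under $(\epsilon,\delta)$-DP, changing $k$ records gives parameters $(k\epsilon,ke^{k\epsilon}\delta)$.

The mixture in (a) follows from $\int_0^\infty v^{-1/2}e^{-v/2-r^2/(2v)}dv=\sqrt{2\pi}e^{-r}$. The conversion in (b) follows from $\mathbb E(1-e^{\epsilon-Y})_+\le\mathbb E(Y-\epsilon)_+$ for $Y\sim\mathcal N(\gamma^2/2,\gamma^2)$.

**Proposition A2.** Let $U,U'$ be $\sigma$-strongly convex on $\mathcal P$, with $U-U'$ being $G$-Lipschitz. Let $\pi\propto e^{-U}$ and $\pi'\propto e^{-U'}$.

(a) For 1-Lipschitz $h$ and real $t$, $\mathbb E_\pi e^{t(h-\mathbb E_\pi h)}\le e^{t^2/(2\sigma)}$.

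(b) The quadratic Wasserstein distance satisfies $\mathcal W(\pi,\pi')\le G/\sigma$.

(c) The pair $\pi,\pi'$ satisfies $(G/\sqrt\sigma)$-GDP [15, Theorem 4.1].

(d) For convex $H$, the function $t\mapsto\pi(H\le t)$ is log-concave [27].

Parts (a) and (b) follow from the log-Sobolev and transport inequalities [26]. For (b), they give $\mathcal W^2\le\frac2\sigma\mathrm{KL}(\pi'\|\pi)\le G^2/\sigma^2$.

**Proposition A3** ([28], [29]). Let $U$ be convex and $G$-Lipschitz on $\mathcal P$, and let $0<\zeta<1$. Using $(\Gamma\ln((2+G)/\zeta))^{O(1)}$ oracle calls, operations and evaluations of $U$ and $\nabla U$, one can (a) deterministically find a feasible $\zeta$-minimizer of $U$, and (b) draw a feasible point whose law is within total variation $\zeta$ of $\pi\propto e^{-U}$.

The ellipsoid method and the log-concave sampler use $q=(d\ln(\Gamma(2+G)/\zeta))^{O(1)}$ separation or membership queries. We supply these as follows. Iterating Lemma 1 gives a feasible approximate projection at $O(\rho^2)$ calls per bit.

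For (a), at a centre $y$ with sufficiently accurate projection $\hat y$, cut along $\nabla U(\hat y)+(G^2/\zeta)(y-\hat y)$. This retains all feasible $u$ with $U(u)<U(\hat y)-\zeta/2$. Return the best $\hat y$.

For (b), shrink $\mathcal P$ about the centre of its known ball by a factor uniform in $[1-2\nu,1-\nu]$, where $\nu=\zeta/(C(d+G))$. This changes $\pi$ by at most $\zeta/4$ in total variation. For fixed coins the sampler has at most $2^q$ possible query points. Except with probability $\zeta/4$, projections with $O(q+\ln(\Gamma/\nu))$ bits decide membership for all of them.

**The Gibbs potential.** For $\beta>0$, let $\Phi(V)=-\beta^{-1}\ln\mathbb E\,e^{-\beta V(x)}$, with $x$ uniform on $\mathcal P$. Then $\Phi(V_1)\ge0$. If $V$ is $2N$-Lipschitz, restricting the integral to $u+(\mathcal P-u)/(2N)$ gives
$$\Phi(V)\le V(u)+1+\frac d\beta\ln(2N).\tag{3}$$
For $\pi\propto e^{-\beta V}$ we also have
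$$\Phi(V+H)-\Phi(V)=-\beta^{-1}\ln\mathbb E_\pi e^{-\beta H}.\tag{4}$$

### B. Proofs of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1.* Since $\|x-\Pi y\|\le R$, the point $v=\mathcal{LLOO}(x,R,x-y)$ satisfies $\langle x-y,v-x\rangle\le-e_y(x)$. With $\alpha=1/(2\rho^2)$,
$$e_y(x+\alpha(v-x))\le(1-\alpha)e_y(x)+\tfrac12\alpha^2\rho^2R^2\le\Big(1-\frac1{4\rho^2}\Big)\frac{R^2}2.$$
Repeat $\lceil6\rho^2\rceil$ times, decreasing $R$ accordingly. ∎

*Proof of Theorem 1.* If $b\ge W$, a loss affects no decision in the next $W$ rounds. Otherwise, given the earlier $g_j$, it affects a single $g_i$, with sensitivity $2/b$. The decisions are functions of the $g_i$. ∎

*Proof of Theorem 2.* Taking $C\ge24$ leaves enough time for Halve. If noise is present then $b\ge CK_p$. For large $C$,
$$\mathbb E\|\zeta_i\|^{2p}\le1,\qquad\mathbb Ee^{p\langle\zeta_i,v\rangle}\le e^{p\|v\|^2/4}\quad(\|v\|\le1).\tag{5}$$
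For Gaussian noise this is immediate. For Gamma noise, the $L^{2p}$ norm is at most $c(d+2p)$, and $\mathbb Ee^{\langle\zeta,v\rangle}=(1-c^2\|v\|^2)^{-(d+1)/2}$.

The function $y\mapsto e_y(x)$ has the 1-Lipschitz gradient $\Pi y-x$. Hence $\sqrt{2e_{y'}(x)}\le\sqrt{2e_y(x)}+\|y-y'\|$. By induction, every call to Halve is valid and $e_{\bar v_i}(x_{i+2})\le R_i^2/2$.

By (5), $\|\bar v_i-\bar v_{i-1}\|=\|v_i-\bar v_{i-1}\|/i$ has $L^{2p}$ norm $O(1/i)$. The recursion gives the same bound for $R_i$, and hence for $\|x_i-\Pi\bar v_i\|$.

Let $u$ be the comparator and $\phi_i(x)=\frac14\|x-v_i\|^2$. Strong convexity gives
$$h_i(x_i)-h_i(u)\le\phi_i(x_i)-\phi_i(u)+Y_i,\qquad Y_i=\langle\zeta_i,u-x_i\rangle-\tfrac14\|u-x_i\|^2.$$
The point $\Pi\bar v_i$ minimizes $\sum_{j\le i}\phi_j$, and $\nabla\phi_i(x_i)=g_i$. The be-the-leader inequality therefore gives
$$\sum_i\big(\phi_i(x_i)-\phi_i(u)\big)\le\sum_i\|g_i\|\,\|x_i-\Pi\bar v_i\|.$$
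The right side has $L^p$ norm $O(\ln(e+T/b))$. Also $\mathbb E\sum_iY_i\le0$, and (5) gives $\mathbb Ee^{p\sum_iY_i}\le1$. Apply Markov's inequality to each sum and multiply by $b$. An incomplete last batch costs at most $b$. ∎

### C. Proof of Lemma 2

A large $C_1$ makes $N$ exceed any prescribed constant, and $o(\cdot)$ below refers to $N\to\infty$. The hypotheses give
$$\max\Big\{d\ln(2N),\ \frac1{\epsilon'b},\ \frac{m+\rho^2}{b}\Big\}\le J.\tag{6}$$
Set $\epsilon_0=\epsilon'/(3J^4)$, and run the sampler with error $\zeta=\epsilon_0N^{-4d-3}/5$. By Proposition A3, one candidate takes $(\Gamma\ln n)^{O(1)}\le n^{1/5}$ calls. Thus all phases together have $O(J^4N^{1/5})\le\sqrt N$ waiting steps.

*Privacy.* The history before a loss arrives determines whether it is discarded, active, or handled by Algorithm 1. Theorem 1 covers the last case. If $b\ge W$, an active loss expires before the copy's next step. So let $b<W$, and change one active loss.

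Given the earlier releases, an exact Gibbs sample is $\gamma$-GDP with $\gamma=(2/b)\sqrt{J/\lambda}$, by Proposition A2(c). By (6),
$$\epsilon_0/\gamma\ge\sqrt N/(60J^{11/2})\ge N^{1/5}.$$
Proposition A1(b) shows that the sample is $(\epsilon_0,\zeta)$-DP. The implemented sample is then $(\epsilon_0,5\zeta)$-DP.

Uniform mixing gives each cell an additional probability $\nu\ge N^{-4d-3}$. Since $5\zeta\le\epsilon_0\nu\le(e^{\epsilon_0}-1)\nu$, the mixed cell is $\epsilon_0$-DP. The at most $J^4$ cells cost $\epsilon/3$ in total.

The changed loss alters one $\ell_i$ by at most $2Jr/b$ in $\ell_1$ norm. So each of its two counters costs $\epsilon/3$. The decisions and stopping times are functions of these releases.

*A good event.* Condition on the history at the start of a phase, and let $\pi\propto e^{-JV}$. The future losses are fixed. Except with probability $N^{-2}$, the following statements hold, simultaneously for every prefix sum $H$ of the possible active losses.

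1. There are exact independent samples $\bar z_j\sim\pi$, coupled so that $\|z_j-\bar z_j\|\le2N^{-3}$.
2. We have $r=O(N^{-1/2})$ and $\|\ell_i\|^2=O(1/N)$ for all $i$.
3. The empirical distribution function of the $H(\bar z_j)$ is uniformly within $0.01$ of the true one.
4. Every error of $\tilde\Lambda$ is $o(1/J)$ in the sup norm.

Item 1 fails with probability at most $2JN^{-3}$. For item 2, use Proposition A2(a) with $\sigma=J\lambda$. Each sample lies within $(\sqrt d+\sqrt{2J})/\sqrt{J\lambda}$ of its mean, except with probability $e^{-J}$. Also $X_j=h_i(\bar z_j)-\mathbb E_\pi h_i$ satisfies $\mathbb Ee^{J\lambda X_j^2/4}\le\sqrt2$. Hence $\sum_jX_j^2\le4/\lambda$, except with probability $(\sqrt2/e)^J$.

Item 3 fails with probability at most $2Ne^{-2J/10^4}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Laplace tails bound the errors in item 4 by $O(J^2r\ln^3N)=o(1/J)$. The same bound holds for the expected error of $\hat\Lambda$.

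Some phase fails with probability at most $J^3N^{-2}$, which adds $O(1)$ to the expected regret over $N$ steps. Assume from now on that none fails.

*The learner's loss in a phase.* The counter $\hat\Lambda$ affects neither the pools nor the stopping times. Condition on all other randomness of the phases. Let $H$ be the sum of the $S$ active losses of a phase, and let $q$ be the $(J/100)$-th smallest value of $H(\bar z_j)$.

All errors of $\hat\Lambda$ have the same law. We may therefore compute $\mathbb E\sum_i\langle\ell_i,w_i\rangle$ as if they were one vector $\xi$. The standard bound for follow-the-regularized-leader then gives, for any fixed $w$ in the simplex,
$$\mathbb E\sum_i\langle\ell_i,w_i-w\rangle\le\frac{\|w\|^2}{2000}+2\,\mathbb E\|\xi\|_\infty+1000\sum_i\|\ell_i\|^2.$$
Take $w$ uniform on the best $J/100$ samples. By convexity,
$$\mathbb E\sum_ih_i(x_i)\le q+0.1/J+O(S/N).\tag{7}$$

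*The potential's increase in a phase.* Let $\Delta$ be the spread of $(H(\bar z_j))_j$. Spread is invariant under a common shift and is 2-Lipschitz in the sup norm. One step changes it by at most $2r=o(1/J)$. Thus $\Delta\le2/J$ in every phase, and $\Delta\ge1/(2J)$ in a complete phase. By item 3,
$$\pi(H<q)\le0.02,\qquad\pi(H\le q+\Delta)\ge0.49,\qquad\pi(H\ge q+\Delta)\ge0.49.$$
The first two inequalities and Proposition A2(d) give, for $y>0$,
$$\pi(H\le q-y)\le0.02\,(0.02/0.49)^{Jy/2}\le0.02\,e^{-1.5Jy}.$$
Integrating yields $\mathbb E_\pi(e^{-J(H-q)}-1)_+\le0.04$. In a complete phase, the third inequality gives
$$\mathbb E_\pi(1-e^{-J(H-q)})_+\ge0.49(1-e^{-1/2})\ge0.19.$$
By (4) with $\beta=J$, the potential increases by at least $q+0.15/J$ in a complete phase. In an incomplete phase it increases by at least $q-0.04/J$.

*Summation.* Suppose that $F$ phases are complete. Combining these increases with (7), (3) and (6), the expected regret against $u$ on the active steps is at most
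$$\tfrac\lambda2\|u-a\|^2+O(1)-0.05F/J.$$
The waiting steps add at most $\sqrt N\|u-a\|\le\frac\lambda2\|u-a\|^2+50$.

Algorithm 1 is used only if $F=J^3$. By Theorem 2 and (6), its expected regret divided by $b$ is $O(J\ln N)$. This is less than the gain $0.05J^2$. Each copy therefore has regret at most $\lambda\|u-a\|^2+O(1)$ on its average losses. Multiplying by $2b$ proves (2). ∎

### D. Proof of Lemma 3

Since $M\ge\sqrt d$, both options have $1\le b\le M$. Under Option II we have
$$\ln(1/\delta)\le d^2,\qquad M\ge\sqrt{d\ln(1/\delta)}/\epsilon.\tag{8}$$
This is clear if $\ln(1/\delta)\le d$. Otherwise $K=d/\epsilon$. The inner minimum defining $M$ is then not $d^2/\epsilon$, by hypothesis, and not $W$, since Option I does not apply. So it is $\ln(1/\delta)/\epsilon$, which gives (8). We first assume exact sampling.

*Privacy.* In Option I, a loss in step $i$ enters the backward step only for $x_{i+k+1}$ and later points. These are played more than $kb\ge W$ rounds after it. Until then it acts only through $y_i$, which is $\epsilon$-DP.

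In Option II, condition successively on the earlier $x$'s and $y$'s. The loss affects one $y_i$, with GDP parameter $2\eta/(b\sqrt s)$. It affects at most $N$ backward steps, each with parameter at most $2\beta\sqrt s/b$ by Proposition A2(c). The squares sum to at most
$$\frac{4(\eta^2+N\alpha^2/\lambda^2)}{b^2s}=\frac{4d}{CM^2}.$$
By (8), the run is $(\epsilon,\delta/2)$-DP.

*Tracking.* Let $\pi_i\propto e^{-\beta V_i}$. Put $\omega_i=\mathcal W(\mathrm{law}(x_i),\pi_i)$ and $r_i=\mathbb Eh_i(x_i)-\mathbb E_{\pi_i}h_i$. Couple $x_i$ optimally with $z\sim\pi_i$. Convexity gives
$$\mathbb E\|x_i-\eta\nabla h_i(x_i)-z\|^2\le\omega_i^2-2\eta r_i+\eta^2.$$

In Option I, the total noise has the law of $\sqrt{s+c^2\chi}\,\xi$, where $dc=2d\eta/(b\epsilon)\le2\eta k$. Its difference from $\sqrt s\,\xi$ is centred and independent of $(x_i,z)$. The second moment of this difference is at most
$$\frac{dc^4\,\mathbb E[\chi^2]}{4s}\le\frac{2d^3c^4}s\le\eta^2.$$
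Hence, in either option,
$$A_i^2:=\mathcal W^2\big(\mathrm{law}(y_i),\ \pi_i*\mathcal N(0,sI)\big)\le\omega_i^2-2\eta r_i+2\eta^2.$$

By Bayes' rule, the backward step with $V_{i+1}$ maps $\pi_{i+1}*\mathcal N(0,sI)$ to $\pi_{i+1}$. Compare its law at a point $y'$ with the law of the algorithm's backward step at $y$. The two exponents are $(1+\alpha)/s$-strongly convex, and their difference is $(\beta k+\|y-y'\|/s)$-Lipschitz. By Proposition A2(b), these laws are within distance $(\|y-y'\|+\alpha k/\lambda)/(1+\alpha)$.

The same proposition gives $\mathcal W(\pi_i,\pi_{i+1})\le1/\lambda$. Since $\alpha k\le1$, we obtain
$$\omega_{i+1}\le\frac{A_i+2/\lambda}{1+\alpha},\qquad\text{and so}\qquad\omega_{i+1}^2\le A_i^2+\frac4{\alpha\lambda^2}\le\omega_i^2-2\eta r_i+3\eta^2.$$
As $\omega_1=0$, it follows that $\sum_ir_i\le\frac32N\eta=300/\sqrt\alpha$.

By (4) and Proposition A2(a), $\mathbb E_{\pi_i}h_i\le\Phi(V_{i+1})-\Phi(V_i)+1/(2\lambda)$. Summing and using (3) shows that the overhead is
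$$O\Big(\frac b{\sqrt\alpha}+\frac{bd}\beta\ln(2N)\Big).$$

- In Option I, $b/\sqrt\alpha=O(M\theta^{1/10})$ and $bd/\beta=128bk^6/\lambda=O(M^2k^4/n)=O(M\theta^{1/5})$.
- In Option II, $b/\sqrt\alpha=O(M\theta^{1/9})$ and $bd/\beta=O(M^2/(\alpha^2n)+M^2\alpha/b)=O(M\theta^{1/9})$.

Finally, $\ln(2N)=O(\ln(en/M))$.

*Implementation.* The numbers $N,\eta,s,\beta$ and their inverses are $(2d)^{O(1)}$. If $\|y_i-x_i\|$ exceeds a sufficiently large fixed power of $2d$, set $x_{i+1}=a$. This is post-processing, and it has probability at most $N^{-2}$ by Markov's inequality.

Otherwise use Proposition A3, with error $N^{-2}$ in Option I and $\delta N^{-2}/10$ in Option II. By (8), each sample needs $\Gamma^{O(1)}$ calls. These fit into one third of a batch, because $b\ge M/(2d)$ and $M\ge\Gamma^{C_2}$. Compute $x_1$ during the first step, playing $a$ in its place.

These changes add $O(b)$ to the overhead. The privacy argument for Option I holds for any sampler. In Option II, the sampling errors add at most $(1+e)\delta/10<\delta/2$ to the second privacy parameter. ∎

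### E. Proofs of Theorems 3 and 4

*The routines apply.* If $n_j\ge n_*$, then $b\le2K$ and $1+\kappa\le2(K/m)(n_j/n_*)^{1/C_1}$. Therefore
$$(2d(1+\kappa))^{C_1}\le n_j/(2^{C_1}K)\le n_j/b.$$

Under schedule B, an epoch with $n_j<n_*$ exists only if $m=W<K$. Then $\kappa=0$ and $n_j/b\ge(2d)^{C_1}$. Under schedule A, we have $M<d^2/\epsilon$, $n_0\ge2M$ and $n_*\le M(2d)^{3C_1}$.

The oracle conditions hold by the choice of schedule. In the one-call model $n_0\ge\Gamma^{C_1}$, so the $(\Gamma\ln n_j)^{O(1)}$ calls for an anchor fit into one third of epoch $j-1$.

*Proof of Theorem 3.* Given the anchors, a loss in epoch $j$ affects only that epoch's routine. It also affects the single anchor $a_{j+2}$. If $n_{j+1}\ge W$, the loss expires before this anchor is used.

Otherwise, strong convexity shows that the epoch's minimizer has sensitivity $2/n_j$. Its deterministic approximation has sensitivity $4/n_j$, to which the noise is calibrated. Compose the two $(\epsilon/2,\delta/2)$ guarantees. ∎

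*Proof of Theorem 4.* If $T\le m$, the regret is at most $T=O(\Psi)$. So let $T>m$, which gives $m=O(\Psi)$. By Theorem 2, epochs 0 and 1 have expected regret
$$B=O\big((m+\rho^2)\ln(e+\min\{T,n_0\}/m)\big)$$
against their own minimizers. Always $B=O((m+\rho^2)\ln\Gamma)$.

For oracle-rich parameters, $\rho^2\le m$, and schedule B is used only if $M/m\ge d^{1/20}$. Both schedules then have $\ln(e+n_0/m)=O(\ln(eM/m))$, so $B=O(\Psi)$. This settles the case $T\le2n_0$.

Otherwise let $u$ be the comparator, and complete the last epoch with copies of $\frac12\|x-u\|^2$. This cannot decrease the regret against $u$. Let $H_j$ be the total loss of epoch $j$ and $u_j$ its minimizer. Then
$$H_j(u_j)\le H_j(u)-\tfrac{n_j}2\|u-u_j\|^2.\tag{9}$$
For $j\ge2$, apply (2) with comparator $u_j$ and overhead $\tau_j$, and use
$$\|u_j-a_j\|^2\le3\big(\|u_j-u\|^2+\|u-u_{j-2}\|^2+\|u_{j-2}-a_j\|^2\big).$$
Since $n_{j+2}\le4n_j$, the total positive coefficient of $\|u-u_j\|^2$ is at most $0.15n_j$. It is absorbed by (9). Thus
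$$\mathbb E\,\mathrm{Regret}(T)\le B+\sum_{j\ge2}\tau_j+\sum_{j\ge2}n_j\,\mathbb E\|a_j-u_{j-2}\|^2.$$

An anchor without noise contributes $O(1/n_j)$. A noisy anchor contributes $O(K^2/n_j)$ and occurs only if $m\le n_0<W$, in which case $m=K$. So the last sum is $O(m)$.

The epochs with $n_j\ge n_*$ contribute
$$\sum_jO\big(1+m(n_*/n_j)^{1/C_1}\big)=O(\ln(eT)+m).$$
Under schedule B, there are $O(\ln(e\min\{T,K\}/m))$ other epochs, each with overhead $O(m)$. They contribute $O(\Psi)$.

Under schedule A, Lemma 3 bounds the contribution of the other epochs by a constant times
$$\sum_{n_j<n_*}M\big((M/n_j)^{1/10}+d^{-1/10}\big)\ln\frac{en_j}M=O\big(M(M/n_0)^{1/20}+Md^{-1/10}\ln^2(2d)\big).$$
This is $O(m)$, by the choice of $n_0$ and because $M<md^{1/20}$. ∎

### F. Proof of Theorem 5

Rescale so that $\mu=1$, $L=6$ and $\mathcal P=[-1,1]^d/\sqrt d$. We draw the loss sequence at random, independently of the learner, so some fixed sequence is at least as hard. A construction shorter than $T$ is completed with copies of $\frac12\|x-u\|^2$, where $u$ is its feasible comparator.

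**Part 1: the bound $\Omega\big(\ln(eT)+m\ln(1+\min\{T,K\}/m)\big)$.** We combine quadratics with drifting centres [20], fingerprinting [21] and repeated records [22].

Let $\ell=\min\{d,\ln(1/\delta)\}$. Fix a power of two $b\le m$, and put $k=\lfloor\min\{b,\max\{1,\ell/(2\epsilon)\}\}\rfloor_2$. The losses are $\frac12\|x-z_t\|^2$, arranged in $I$ blocks of length $b$.

Let $a_i$ be the mean of the targets before block $i$, with $a_1=0$. Let $D_i$ be the coordinate projection onto those $j$ with $|a_{ij}|\le1/(2\sqrt d)$. For block $i$, draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw independent $Z_1,\dots,Z_{b/k}\in\{\pm1\}^d$ with independent coordinates and mean $p$. Use each target $a_i+D_iZ_s/(4\sqrt d)$ for $k$ consecutive rounds. All targets lie in $\mathcal P$.

Each coordinate of $a_i$ is a martingale whose $i$-th increment is at most $1/(4i\sqrt d)$ in absolute value. By Chebyshev's inequality, $D_i$ retains it with probability at least $1/2$. Hence the block mean $\bar z_i$ satisfies $\mathbb E\|\bar z_i-a_i\|^2\ge1/96$. By the update formula for a sum of squared deviations, playing $a_i$ throughout block $i$ has expected regret
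$$\frac b2\sum_{i\le I}\frac{\mathbb E\|\bar z_i-a_i\|^2}i\ge\frac b{192}\ln(1+I).\tag{10}$$

For a round $t$ of block $i$, put $y=D_i(x_t-a_i)$. If this round uses $Z_{s(t)}$, then
$$f_t(x_t)-f_t(a_i)\ge\tfrac12\|y\|^2-\langle y,Z_{s(t)}\rangle/(4\sqrt d).\tag{11}$$
For $b=1$, the inner product has mean zero. Taking $I=T$ gives $\Omega(\ln(eT))$.

For general $b$, let $X_s=\langle y,Z_s-p\rangle$. Differentiating the product law gives
$$\mathbb E\Big[y_j\sum_s(Z_{sj}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\,\partial_{p_j}\mathbb E[y_j\mid p].$$
Integration by parts yields $\sum_s\mathbb EX_s=2\,\mathbb E\langle y,p\rangle$. Therefore
$$\mathbb E\langle y,Z_{s(t)}\rangle=\mathbb EX_{s(t)}+\tfrac12\sum_s\mathbb EX_s.\tag{12}$$

Condition on the earlier blocks, on $p$, and on all the $Z$'s except $Z_s$. Since $b\le W$, group privacy applies to $y$ as a function of $Z_s$. Its parameters are $\epsilon_1=k\epsilon$ and
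$$\delta_1=ke^{k\epsilon}\delta\le ek\sqrt\delta\le e\epsilon_1/d.$$

Let $P$ be the joint law of $(y,Z_s)$ and $Q$ the product of its marginals. Put $w=\min\{dP/dQ,e^{\epsilon_1}\}$ and $\bar w(y)=\mathbb E_{Z_s}w\le1$. Privacy gives $\mathbb E_Qw\ge1-\delta_1$. For fixed $y$, Hoeffding's lemma and the entropy inequality give
$$\mathbb E_{Z_s}[wX_s]\le\bar w\|y\|\sqrt{2(\epsilon_1+\ln(1/\bar w))}\le\|y\|\sqrt{2(\epsilon_1+1-\bar w)}.$$
Since $|X_s|\le4\sqrt d$, the Cauchy–Schwarz inequality yields
$$\mathbb EX_s\le\sqrt{2(\epsilon_1+\delta_1)\,\mathbb E\|y\|^2}+4\sqrt d\,\delta_1.$$
By Jensen's inequality this also holds without the conditioning.

Substitute into (12) and (11), and minimize over $\mathbb E\|y\|^2$. As $k\ge\min\{b,\ell/(4\epsilon)\}$ and $b\le K\le d/\epsilon$,
$$\mathbb E[f_t(x_t)-f_t(a_i)]\ge-C\frac{b^2\epsilon}{kd}\ge-\frac{4Cb}K.$$
Together with (10), the expected regret is at least $\frac b{384}\ln(1+I)$ whenever $Ib\le c_0K$, for a small constant $c_0$.

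If $c_0K\ge1$, put $T'=\min\{T,c_0K\}$, $b=\lfloor\min\{W,T'\}\rfloor_2$ and $I=\lfloor T'/b\rfloor$. This gives the second term of the claim. If $c_0K<1$, that term is $O(1)$ and is covered by the first.

**Part 2: long windows.** Let $R=\min\{T,M\}/K$. Part 1 proves the theorem if $R$ is bounded by a constant, so assume that $R$ is sufficiently large. Then $M=\min\{W,d^2/\epsilon,\ln(1/\delta)/\epsilon\}>K$. This forces $m=K=d/\epsilon$ and $d\ge R$. It remains to prove the bound $\Omega(K\ln R)$.

We use a packing argument, as in [23]. A learner with small loss must output many independent directions near a hidden subspace, and privacy prevents this until the losses expire.

Let $I$ be the largest power of four not exceeding $R^{1/8}$. Put $b=\lfloor d/(16\epsilon)\rfloor$ and $\gamma=1/1600$, so that $Ib\le\min\{T,M\}/16$. Let $A$ be a $\lfloor d/2\rfloor\times d$ matrix of independent $\mathcal N(0,1/d)$ entries, and put $\tilde A=A/\max\{1,\|A\|/3\}$. The standard Gaussian norm bound gives $\Pr(\tilde A\ne A)\le e^{-d/2}$.

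Index the blocks, each of length $b$, by $\sqrt I\le i<I$. Draw a uniformly random orthonormal system $(g_i)$ in $\ker A$. Put $a_i=\sum_{j<i}\gamma g_j/j$ and $u=\sum_j\gamma g_j/j$. Every round of block $i$ has the admissible, nonnegative loss
$$F_i(x)=\tfrac12\|x-a_i\|^2+|\langle g_i,x\rangle-\gamma/i|+\|\tilde Ax\|.$$
Note that $F_i(u)\le\gamma^2/i$.

Fix a position within a block. Let $w_i$ be the learner's decision at that position in block $i$, and let $S_i=\mathrm{span}\{w_j:j<i\}$. Fix a dyadic range $k\le i<2k$ of blocks. Call $i$ *cheap* if $F_i(w_i)\le\gamma/(100i)$. We claim that
$$\Pr(\text{at least }k/2\text{ indices of the range are cheap})\le1/2.\tag{13}$$

Given $A$, the earlier $g_j$ and the learner's coins, the space $S_i$ is fixed. The vector $g_i$ is uniform on the sphere of a subspace of dimension at least $d/4$. So its projection onto $S_i$ has expected squared norm at most $4I/d$. Except with probability $64I^4/(\gamma^2d)=O(d^{-1/2})$, all these projections have norm at most $\gamma/(4I)$.

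Suppose that this holds and that $\tilde A=A$. A cheap index has $\langle g_i,w_i\rangle\ge0.99\gamma/i$, while $\|w_i\|\le1$. It therefore satisfies
$$\mathrm{dist}(w_i,S_i)\ge\frac\gamma{4k},\qquad\|Aw_i\|\le\frac\gamma{100k}.\tag{14}$$

Let $\mathcal E_A$ be the set of decision sequences for which (14) holds at $k/2$ or more indices of the range. Fix a decision sequence and let $A$ be random. Given the restriction of $A$ to $S_i$, the vector $Aw_i$ is Gaussian with covariance $\mathrm{dist}(w_i,S_i)^2/d$ times the identity. A centred ball has the largest Gaussian measure among its translates. So (14) has conditional probability at most
$$\Pr\big(\chi^2_{\lfloor d/2\rfloor}\le0.0016\,d\big)\le e^{0.16d}\,201^{-d/6}\le e^{-d/2}.$$
A union bound over index sets shows that the fixed sequence lies in $\mathcal E_A$ with probability at most $2^ke^{-kd/4}$.

This event concerns only the first $n\le2kb\le W$ rounds, so no loss has expired. For each $A$ and $(g_i)$, use group privacy to compare the run with a run on one fixed reference sequence. Averaging gives
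$$\Pr\big((w_i)\in\mathcal E_A\big)\le e^{kd/8}\,2^ke^{-kd/4}+ne^{n\epsilon}\delta.$$
Since $n\epsilon\le\ln(1/\delta)/16$, the last term is at most $e^{2n\epsilon}\delta/\epsilon\le\sqrt\delta/\epsilon\le1/d$. This proves (13) for large $d$.

By (13), the learner's expected loss on the range, summed over the $b$ positions, is at least
$$b\cdot\frac12\cdot\frac k2\cdot\frac\gamma{200k}=2b\gamma^2.$$
The loss of $u$ on the range is at most $b\gamma^2$. There are $\frac12\log_2I$ ranges, so the expected regret against $u$ is $\Omega(b\ln I)$.

Finally, replace $u$ by the feasible point $\Pi u$. The law of $u$ is rotation invariant, and $\|u\|^2\le I^{-1/2}$. Since $(|z|-d^{-1/2})_+^2\le d^5z^{12}$,
$$\mathbb E\|u-\Pi u\|^2\le d^6\,\mathbb Eu_1^{12}=O(\|u\|^{12})=O(I^{-3}).$$
The losses are 6-Lipschitz on the unit ball, so the replacement costs $O(bI\cdot I^{-3/2})=O(b)$ in expectation. For large $R$, the expected regret is therefore $\Omega(b\ln I)=\Omega(K\ln R)$. ∎
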